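# Release Once, Query Later: Quantum Pufferfish Privacy under PPT Measurements Matches Interactive Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online curator can answer any one counting query with error $O(1/\varepsilon)$ under $\varepsilon$-differential privacy. A classical private release, made before the query is known, can require error linear in the database size. We show that this gap disappears under quantum pufferfish privacy when the adversary consists of two laboratories limited to local operations and classical communication (LOCC) or, more generally, to positive-partial-transpose (PPT) measurements. For $\varepsilon>0$, every $(\varepsilon,\delta)$-private curator with finitely many classical queries and answers, acting on classical or quantum data, can be replaced by a single-use bipartite state. An LOCC analyst reproduces the interaction up to arbitrarily small error, and the state is private against PPT measurements with the same $(\varepsilon,\delta)$, even when $\delta=0$. A converse also holds. The general construction is inefficient. For classical data, we give polynomial-time releases made of Bell pairs in two cases: all efficient curators, against fully separable measurements, and compositions of pure differentially private curators with efficiently computable likelihoods, against PPT measurements. Lastly, we show that the classical fingerprinting lower bound extends to quantum releases when all measurements are allowed, so the measurement restriction cannot be dropped.

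**Index Terms.** Data hiding, interactive privacy, one-time programs, privacy-utility tradeoff, quantum pufferfish privacy.

## I. Introduction

Differential privacy (DP) [1] and its generalization, pufferfish privacy [2], can be deployed in two ways. In the interactive model, a trusted curator keeps the data and answers a limited number of queries as they arrive. In the non-interactive model, the curator produces one release and leaves. The second model is much weaker. Reconstruction and fingerprinting attacks force large error on any classical release that supports many possible queries [1], [3], [4].

Quantum DP [5], [6] allows quantum inputs and outputs. Nuradha, Goldfeld, and Wilde [7] generalized it to quantum pufferfish privacy (QPP), in which the set of measurements available to the adversary is part of the definition. In this paper, we show that this ingredient closes the gap between the two models. Under LOCC or PPT measurements, a non-interactive quantum release can answer classical queries as well as an interactive curator can, and no better.

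### A. Motivation

**The value of restricted measurements.** It was suggested in [7] that protecting only against LOCC measurements should improve utility. That work and its sequel [8] illustrate the idea with data-hiding states, and composition under restricted measurements is studied in [7], [9]. In the data-hiding examples, however, the extra information is available only through a joint measurement, which the adversary is assumed unable to perform. In private data analysis, the analyst and the adversary are the same party. We therefore ask how much utility is gained when the analyst obeys the same restriction. (A quantum advantage in the different setting of two-party DP appears in [10].)

**Enforcing a privacy budget offline.** A classical release can be reread, so it must pay for every query it supports. A quantum release could pay only for the queries actually asked, provided that reading one answer destroys the others.

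This resembles a one-time program [11]. Such programs can be built from trusted hardware [11], [12], but they are impossible in general against unrestricted quantum adversaries [13]. For adversaries limited to single-qubit operations, Liu [14], [15] constructed one-time memories and left open whether they compose into programs. Stambler [16] gave an exponential-time construction against non-adaptive, geometrically local circuits of constant depth. Constructions for randomized programs are known in oracle models [17], [18]. Our setting calls for security against unlimited quantum processing inside each of two laboratories. Pure privacy also calls for multiplicative control of every outcome, however unlikely.

### B. Contributions

Our main result, Theorem 1, characterizes what LOCC analysts can obtain from releases that are QPP under LOCC or PPT measurements. For $\varepsilon>0$, any private curator with finitely many classical queries and answers can be emulated, to arbitrary accuracy, by one release that is private against PPT measurements with unchanged parameters. This holds for all secrets and priors, for adaptive queries, and for quantum data. Conversely, every release that is private against LOCC yields an equally private curator. The release is consumed when it is read, so it serves one run of the interaction.

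The release in Theorem 1 can be very large. For classical data, Theorem 2 gives releases that are prepared and read in polynomial time, using Bell pairs and single-qubit measurements. Against fully separable measurements, it covers every efficient curator. Against PPT measurements, it covers compositions of pure DP curators with efficiently computable likelihoods.

Theorem 3 extends the fingerprinting lower bound to quantum releases under unrestricted measurements, even when different queries use incompatible measurements. For example, take $n$ records with $d=144n^2$ binary attributes, $\varepsilon\le1$, and $\delta\le 1/(24n)$. The worst-case expected error in counting one attribute of the analyst's choice is as follows.

| Model | Error |
|---|---|
| Online curator [1] | $O(1/\varepsilon)$ |
| Classical release (cf. [4]) | $\Omega(n)$ |
| Quantum release, all measurements (Theorem 3) | at least $n/6$ |
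| Polynomial-size quantum release, PPT measurements, $\delta=0$ (Corollary 1) | $O(1/\varepsilon)$ |

The main tool is a quantum memory that stores one bit at each vertex of a graph. Any independent set can be read locally, while every parity involving adjacent vertices is suppressed for PPT measurements. Its analysis rests on a four-qubit identity (Lemma 2).

Several ingredients come from earlier work. Reading in one of two conjugate bases is due to Wiesner [19]. Hiding a bit in Bell pairs, with a PPT analysis, is due to DiVincenzo, Leung, and Terhal [20]. Securing two bits by hiding their parity appears in [21], and adding a little noise to make a state PPT appears in [22]. Other sources are credited where they are used.

### C. Organization

Section II introduces the model. Section III constructs the memory. Section IV proves the equivalence, and Section V gives the efficient releases. Section VI treats unrestricted measurements, and Section VII concludes.

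## II. Preliminaries and Background

### A. Notation

All Hilbert spaces are finite dimensional. The two laboratories are $A$ and $B$, and $X^\Gamma$ is the partial transpose of $X$ on $B$. An effect is an operator $0\le M\le I$, and $\bar{\mathcal M}$ is the set of all effects. We define
$$\mathcal M_{\rm PPT}:=\{M:\ 0\le M\le I,\ 0\le M^\Gamma\le I\}.$$
This set contains the set $\mathcal M_{\rm LOCC}$ of effects implementable by LOCC, with any number of rounds.

For a system of qubits, $\mathcal M_{\rm sep}\subseteq\mathcal M_{\rm PPT}$ is the set of $M$ such that both $M$ and $I-M$ are sums of tensor products of positive semi-definite (PSD) single-qubit operators. It includes all adaptive single-qubit strategies, even those that measure a qubit repeatedly.

### B. Quantum Pufferfish Privacy

A framework consists of secrets $\mathcal S$ (sets of states), a symmetric set $\mathcal Q$ of pairs of secrets, a set $\Theta$ of priors, and a set $\mathcal M$ of effects. Given a prior, $\rho^{\mathcal R}$ denotes the average input conditioned on the secret $\mathcal R$.

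**Definition 1 (QPP [7]).** A channel $\mathcal A$ is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M)$ if
$$\operatorname{Tr}[M\mathcal A(\rho^{\mathcal R})]\le e^\varepsilon\operatorname{Tr}[M\mathcal A(\rho^{\mathcal T})]+\delta$$
for each $M\in\mathcal M$, each prior in $\Theta$, and each $(\mathcal R,\mathcal T)\in\mathcal Q$ whose secrets have positive probability.

When the pairs are classical databases differing in one record, we say that $\mathcal A$ is $(\varepsilon,\delta)$-DP against $\mathcal M$.

### C. Curators and Releases

Fix a number of rounds $k$ and finite alphabets $\mathcal U$ of queries and $\mathcal Y$ of answers. A *behavior* is a conditional distribution $P(y|u)$, with $u\in\mathcal U^k$ and $y\in\mathcal Y^k$, in which the law of $y_{\le j}$ depends only on $u_{\le j}$ for each $j$. A *tester* is a randomized classical procedure that asks up to $k$ adaptive queries and then accepts or rejects.

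**Definition 2 (Private curator).** A curator loads its input $\rho$ into a quantum memory through a channel. In each round, it applies an instrument determined by the query and returns the classical outcome. Its behavior is denoted by $P_\rho$. It is $(\varepsilon,\delta)$-private in $(\mathcal S,\mathcal Q,\Theta)$ if every tester satisfies
$$\Pr[\text{accept }P_{\rho^{\mathcal R}}]\le e^\varepsilon\Pr[\text{accept }P_{\rho^{\mathcal T}}]+\delta$$
for all priors and pairs as in Definition 1.

**Definition 3 (Release).** A release is a channel $\mathcal A$ with output $AB$, together with a decoder, which is a curator on $AB$ implemented by LOCC. The release *$\beta$-emulates* a curator if, for every input $\rho$, each tester's acceptance probability changes by at most $\beta$ when that curator is replaced by the decoder acting on $\mathcal A(\rho)$.

Privacy of a release means privacy of $\mathcal A$. The adversary need not use the decoder.

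We need the following classical counterpart of the duality between strategies and co-strategies [23].

**Lemma 1 (Bounded functionals are testers).** *Every affine function from the set of all behaviors to $[0,1]$ is the acceptance probability of a tester.*

*Proof:* See Appendix A. ∎

## III. A Quantum Memory with Conflicting Reads

### A. A Four-Qubit Identity

A *block* consists of qubits $A_1,A_2,B_1,B_2$. Let $\mathsf z_i:=Z_{A_i}Z_{B_i}$ and $\mathsf x_i:=X_{A_i}X_{B_i}$. These four operators commute, and their joint eigenvectors are the products of two Bell states. For $p\in\{0,1\}^2$, write $\mathsf z^p=\mathsf z_1^{p_1}\mathsf z_2^{p_2}$, and similarly for $\mathsf x$. Define
$$U:=\frac12\sum_p(-1)^{p_1p_2}\mathsf z^p,\qquad W:=\frac12\sum_q(-1)^{q_1q_2}\mathsf x^q,$$
$$\Pi:=\frac14(I+\mathsf z_1\mathsf x_2)(I+\mathsf z_2\mathsf x_1).$$
The observable $U$ equals $-1$ when $\mathsf z_1=\mathsf z_2=-1$, and $+1$ otherwise. It can be read by measuring all four qubits in the $Z$ basis. Likewise, $W$ can be read in the $X$ basis. The operator $\Pi$ is a projector of rank four.

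**Lemma 2 (Partial transpose of the product).** *The operators $U$, $W$, and $\Pi$ are invariant under $\Gamma$, and*
$$(UW)^\Gamma=2U\Pi. \tag{1}$$

*Proof:* Since $(ZX)^T=-ZX$, we have
$$(\mathsf z^p\mathsf x^q)^\Gamma=(-1)^{p_1q_1+p_2q_2}\,\mathsf z^p\mathsf x^q.$$
This gives the three invariances, as well as
$$(UW)^\Gamma=\frac14\sum_{p,q}(-1)^{(p_1+q_2)(p_2+q_1)}\,\mathsf z^p\mathsf x^q.$$
Substituting $p\mapsto p\oplus(q_2,q_1)$ turns the right-hand side into $\frac14(2U)(I+\mathsf z_1\mathsf x_2)(I+\mathsf z_2\mathsf x_1)$. ∎

Thus, partial transposition fixes $U$ and $W$ but halves the trace norm of their product.

### B. Construction

Fix a graph $(\mathcal V,\mathcal E)$, orient its edges arbitrarily, and let $0<\eta\le\beta<1$. Set
$$\nu:=|\mathcal V|+|\mathcal E|,\qquad m:=\nu+\lceil\log_2(1/\eta)\rceil.$$
Each vertex has one qubit in $A$, and each edge has $m$ blocks. There are $O(\nu m)$ qubits in total. Let $D$ be their joint dimension.

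Write $U_e$ and $W_e$ for $U^{\otimes m}$ and $W^{\otimes m}$ acting on edge $e$. Define the commuting $\pm1$ observables
$$S_v:=Z_v\prod_{e\text{ leaving }v}U_e\prod_{e\text{ entering }v}W_e,\qquad S_J:=\prod_{v\in J}S_v.$$
For $b\in\{0,1\}^{\mathcal V}$, let $b(J):=\sum_{v\in J}b_v$ and
$$\rho_b:=\frac1D\prod_v\big(I+(-1)^{b_v}S_v\big)=\frac1D\sum_{J\subseteq\mathcal V}(-1)^{b(J)}S_J.$$
To prepare $\rho_b$, choose all Bell pairs uniformly and set each vertex qubit so that $S_v=(-1)^{b_v}$. We split this state as $\rho_b=K_b+\Delta_b$, where
$$K_b:=\frac1D\sum_{J\text{ independent}}(-1)^{b(J)}S_J. \tag{2}$$

For $F\subseteq\mathcal E$, let $\tau_F$ be the state that equals $(\Pi/4)^{\otimes m}$ on each edge of $F$ and is maximally mixed elsewhere. Let $\tau:=2^{-|\mathcal E|}\sum_F\tau_F$. The *memory state* is
$$\Omega_b:=(1-\beta)\big(K_b+\Delta_b+\Delta_b^\Gamma\big)+\beta\tau. \tag{3}$$

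**Proposition 1 (Properties of the memory).**

1. *We have $-\eta\tau\le\Delta_b^\Gamma\le\eta\tau$.*
2. *The operator $\Omega_b$ is a state, and $\Omega_b^\Gamma=\Omega_b$.*
3. *Single-qubit $X$ and $Z$ measurements read the bits of any adaptively chosen independent set, with total failure probability at most $\beta$.*
4. *If $\beta$ is a power of two, then $\Omega_b$ can be prepared in time polynomial in $m$, as a mixture of products of Bell pairs and computational-basis states.*

*Proof:* For 1), let $\mathcal E(J)$ be the set of edges with both endpoints in $J$. Let $O_J$ be the $\pm1$ observable obtained from $S_J$ by replacing $U_eW_e$ with $U_e$ on these edges. On one block, (1) reads $(UW)^\Gamma/16=\frac12U(\Pi/4)$. Hence
$$S_J^\Gamma/D=2^{-m|\mathcal E(J)|}\,O_J\,\tau_{\mathcal E(J)}, \tag{4}$$
and the two operators on the right commute. If $J$ is not independent, then (4) lies between $\pm2^{|\mathcal E|-m}\tau$. There are at most $2^{|\mathcal V|}$ such sets, and $2^{\nu-m}\le\eta$.

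For 2), note that $\operatorname{Tr}\Delta_b=0$, and that 1) gives $\Omega_b\ge(1-\beta)\rho_b$. Both $K_b$ and $\tau$ are $\Gamma$-invariant by Lemma 2, and so is (3).

For 3), read $v$ by measuring its qubit and its outgoing edges in the $Z$ basis, and its incoming edges in the $X$ basis. This determines $S_v$. Non-adjacent vertices use disjoint qubits, so the procedure never fails on $\rho_b$. The claim follows from $\Omega_b\ge(1-\beta)\rho_b$.

For 4), prepare $\rho_b$ with probability $1-\beta$. Otherwise, choose $J\subseteq\mathcal V$ and $F\subseteq\mathcal E$ uniformly. If $F=\mathcal E(J)\ne\emptyset$, prepare
$$\Big(I+\tfrac{1-\beta}{\beta}\,2^{\nu-m|F|}(-1)^{b(J)}O_J\Big)\tau_F,$$
and in all other cases prepare $\tau_F$. The coefficient of $O_J$ has modulus at most one, and $O_J$ contains a factor $Z_v$. This state is therefore obtained by sampling $\tau_F$ and biasing one vertex qubit, conditioned on the remaining labels. By (4), the overall mixture is $\Omega_b$. ∎

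### C. Transferring Privacy Guarantees

The memory may be accompanied by a register $C$ in laboratory $A$. A *program* is a random pair $(\sigma,b)$, where $\sigma$ is a state of $C$, together with an associated behavior $P$. Its output is $\mathbb E[\sigma\otimes\Omega_b]$.

We call a family of programs *admissible* if $\bar\sigma:=\mathbb E[\sigma]$ is the same for all of them and
$$\mathbb E[\sigma\otimes K_b]=\mathsf K(P) \tag{5}$$
for one affine map $\mathsf K$ from all behaviors to unit-trace Hermitian operators. For $M\in\mathcal M_{\rm PPT}$, define
$$t:=\operatorname{Tr}[M(\bar\sigma\otimes\tau)],\qquad \Lambda_M(P):=\frac{\operatorname{Tr}[M\mathsf K(P)]+\eta t}{1+\eta}. \tag{6}$$
The function $\Lambda_M$ is affine, and $\Lambda_M+\Lambda_{I-M}=1$.

**Proposition 2 (Transfer of privacy).** *Let $\varepsilon>0$ and $\eta\le\beta(1-e^{-\varepsilon})/5$. Fix an admissible family and $M\in\mathcal M_{\rm PPT}$.*

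1. *If $P$ is the behavior of a program, then $\Lambda_M(P)\in[0,1]$.*
2. *Let two programs have behaviors $P,P'$, and let $p,p'$ be the probabilities of $M$ on their outputs. If $\Lambda_M(P)\le e^\varepsilon\Lambda_M(P')+\delta$ with $\delta\ge0$, then $p\le e^\varepsilon p'+\delta$.*

*Proof:* Both $M$ and $M^\Gamma$ are PSD, and $\sigma\otimes\tau$ is $\Gamma$-invariant. Pairing the inequality in Proposition 1 with each of $M$ and $M^\Gamma$ gives
$$\big|\mathbb E\operatorname{Tr}[M(\sigma\otimes\Delta_b^\Gamma)]\big|\le\eta t,\qquad \big|\mathbb E\operatorname{Tr}[M(\sigma\otimes\Delta_b)]\big|\le\eta t. \tag{7}$$
Since $K_b=\rho_b-\Delta_b$ and $\rho_b\ge0$, we obtain $\Lambda_M(P)\ge0$. The same holds for $I-M$, which proves 1).

Let $\kappa:=(1-\beta)(1+\eta)\le1$. By (3), (6), and (7),
$$\kappa\Lambda_M(P)+(\beta-3\eta)t\ \le\ p\ \le\ \kappa\Lambda_M(P)+(\beta+2\eta)t, \tag{8}$$
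and likewise for $p'$. The assumption on $\eta$ gives $\beta+2\eta\le e^\varepsilon(\beta-3\eta)$. Therefore
$$p\le e^\varepsilon\big(\kappa\Lambda_M(P')+(\beta-3\eta)t\big)+\delta\le e^\varepsilon p'+\delta,$$
which proves 2). ∎

The errors in (7) are proportional to the probability of $M$ on the noise state. This is why no additive term is incurred.

## IV. Equivalence of Releases and Interactive Curators

**Theorem 1 (Releases match curators).** *Fix $\varepsilon>0$ and $\beta\in(0,1)$.*

1. *Every curator is $\beta$-emulated by a release $\mathcal A$ with PPT outputs and the following property. Whenever the curator is $(\varepsilon,\delta)$-private in $(\mathcal S,\mathcal Q,\Theta)$, the channel $\mathcal A$ is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M_{\rm PPT})$.*
2. *Every release that is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M_{\rm LOCC})$ exactly emulates a curator that is $(\varepsilon,\delta)$-private in $(\mathcal S,\mathcal Q,\Theta)$.*

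With quantum data, the answers cannot be computed in advance, because different queries may call for incompatible measurements. We instead release the data in a secret random basis and store descriptions of the rotated measurements in the memory. This randomization is in the spirit of Kilian [24].

*Proof:* For 2), let the curator apply $\mathcal A$ and run the decoder itself. A tester combined with the decoder is an LOCC measurement, so this curator is private. We prove 1) in five steps.

*Step 1: Projective form.* Dilate the instrument of round $j$ to a unitary acting on the curator's memory, a fresh ancilla, and a fresh answer register $Y_j$. Later rounds do not act on $Y_j$. Let $G_{u_{\le j}}$ be the product of the first $j$ unitaries, and define
$$E^{u_{\le j}}_{y_j}:=G_{u_{\le j}}^\dagger\,|y_j\rangle\langle y_j|_{Y_j}\,G_{u_{\le j}}.$$
Replacing $G_{u_{\le j}}$ with $G_u$ leaves this operator unchanged, so the projective measurements along any $u\in\mathcal U^k$ commute. Put $E_{u,y}:=\prod_jE^{u_{\le j}}_{y_j}$. If $\hat\rho$ is the initial state of the memory and all fresh registers, then $P_\rho(y|u)=\operatorname{Tr}[\hat\rho E_{u,y}]$.

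Now add a direct summand with a basis vector $|f\rangle$ for each function $f$ from nonempty query prefixes to answers. On this summand, let $E^{u_{\le j}}_{y_j}$ project onto the vectors with $f(u_{\le j})=y_j$. Call the enlarged register $C$. Every $E_{u,y}$ is then nonzero, and each state $\xi$ of $C$ defines a behavior
$$P^\xi(y|u):=\operatorname{Tr}[\xi E_{u,y}].$$
Every behavior $P$ arises in this way. Indeed, sample $f$ down the tree of query prefixes, drawing each answer from $P$ conditioned on the answers at its ancestors, and take $\xi=\mathbb E|f\rangle\langle f|$.

*Step 2: The release.* Let $\zeta:=\beta/(4k|\mathcal Y|^k)$. For each prefix $u_{\le j}$, the set of unitary rotations of the measurement $E^{u_{\le j}}$ is compact. Fix a finite list of projective measurements that approximates each rotation, outcome by outcome, to within $\zeta$ in operator norm.

For a unitary $R$, let $b_R$ record, for every prefix, the binary index of the first list element that approximates $RE^{u_{\le j}}R^\dagger$. The graph has one vertex for each of these bits. Two vertices are adjacent if their prefixes are distinct and neither extends the other. Use the memory with parameters $\beta/2$ and $\eta=\beta(1-e^{-\varepsilon})/10$, and define
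$$\mathcal A(\rho):=\mathbb E_R\big[R\hat\rho R^\dagger\otimes\Omega_{b_R}\big],$$
where $R$ is Haar distributed and $C$ is placed in laboratory $A$. The output is $\Gamma$-invariant, and hence PPT.

*Step 3: Decoding.* In round $j$, read the index stored for $u_{\le j}$ and perform the listed measurement on $C$. The vertices read form an independent set, so the memory contributes error at most $\beta/2$.

With the exact rotated measurements, a transcript would have probability $P_\rho(y|u)$. The approximations change this by at most $2k\zeta$. A deterministic tester has at most $|\mathcal Y|^k$ transcripts, so they contribute a further error of at most $\beta/2$.

*Step 4: Admissibility.* For every state $\xi$ of $C$, consider the program $(R\xi R^\dagger,b_R)$ with behavior $P^\xi$. Its average state on $C$ is maximally mixed.

Let $J$ be an independent set. Its prefixes form a chain, so they all lie along some $u\in\mathcal U^k$. Let $R'$ be a Haar-random unitary that is block diagonal with respect to $\{E_{u,y}\}_y$. Replacing $R$ by $RR'$ preserves both the law of $R$ and the value of $b_R(J)$. Averaging over $R'$ gives
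$$\mathbb E_R\big[(-1)^{b_R(J)}R\xi R^\dagger\big]=\sum_yP^\xi(y|u)\;\mathbb E_R\!\left[(-1)^{b_R(J)}\frac{RE_{u,y}R^\dagger}{\operatorname{Tr}E_{u,y}}\right].$$
The right-hand side depends on $\xi$ only through $P^\xi$, and does so affinely. Tensoring with $S_J/D$ and summing over $J$ as in (2) proves (5).

*Step 5: Privacy.* Fix $M\in\mathcal M_{\rm PPT}$. By Step 1, every behavior belongs to a program. Proposition 2 thus shows that $\Lambda_M$ takes values in $[0,1]$ on all behaviors. By Lemma 1, it is the acceptance probability of a tester. Privacy of the curator yields
$$\Lambda_M(P_{\rho^{\mathcal R}})\le e^\varepsilon\Lambda_M(P_{\rho^{\mathcal T}})+\delta,$$
and the second part of Proposition 2 completes the proof. ∎

**Remark 1 (Additional entanglement).** If $M$ is a PPT effect on two bipartite systems and $\chi$ is a PPT state, then $\operatorname{Tr}_2[M(I\otimes\chi)]$ is a PPT effect. The guarantee therefore persists if the adversary also holds any number of independent releases of this kind.

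A bounded amount of other entanglement can also be tolerated. With $q$ shared Bell pairs, a PPT measurement induces an effect with $\|M^\Gamma\|_\infty\le2^q$. Since $\|\Delta_b^\Gamma\|_1\le\eta$, both quantities in (7) are at most $\eta':=2^q\eta$. Then
$$\Lambda(P):=\frac{\operatorname{Tr}[M\mathsf K(P)]+\eta'}{1+2\eta'}$$
lies in $[0,1]$ on programs, and $|p-(1-\beta)\Lambda(P)-\beta t|\le3\eta'$, where $\beta$ is the memory parameter. Step 5 now gives $(\varepsilon,\delta+3(1+e^\varepsilon)\eta')$-QPP. Increasing $m$ by $q$ cancels the factor $2^q$.

## V. Efficient Releases for Classical Data

We now consider curators that read a classical database $x$, with queries and answers encoded in bits. A *circuit* for such a curator is a Boolean circuit of fan-in two that computes each answer from $x$, fair coins, and the queries so far.

For a curator using $L$ fair coins, let $n_x(h)$ be the number of coin strings that produce the answer bits of a partial transcript $h$, given its queries. A *likelihood circuit* computes $n_x(h)$ from $x$ and $h$. Circuit sizes include input and output wires.

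Recall that $\varepsilon_0$-randomized response reports a bit correctly with probability $e^{\varepsilon_0}/(1+e^{\varepsilon_0})$.

**Theorem 2 (Efficient releases).** *Fix $\varepsilon>0$ and $\beta\in(0,1)$.*

1. *A curator with a circuit of size $s$ is $\beta$-emulated by a release that is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M_{\rm sep})$ whenever the curator is $(\varepsilon,\delta)$-private in $(\mathcal S,\mathcal Q,\Theta)$.*
2. *Let an $(\varepsilon_0,0)$-DP curator have a likelihood circuit of size $s$. Then $\ell$ consecutive independent runs of it on the same database are $\beta$-emulated by a release that is $(\varepsilon,\delta)$-DP against $\mathcal M_{\rm PPT}$ whenever $\ell$-fold $\varepsilon_0$-randomized response is $(\varepsilon,\delta)$-DP.*

*Both releases are mixtures of products of Bell pairs and computational-basis states, and are decoded by single-qubit $X$ and $Z$ measurements. Preparation and decoding take time polynomial in $s$, $\log(1/\beta)$, $\log(1+1/\varepsilon)$, and, in the second case, $\ell$.*

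### A. Encoding a Circuit

We adapt the technique of wire masks and additive shares from [12]. Take a public circuit with a secret input $\omega$. Order its wires topologically and round by round, with each round's queries before its answers. Insert copy gates so that each query wire is immediately followed by a copy of itself, and so that the answer wires are distinct gate outputs.

Let $\mathcal N$ be the set of non-query wires. Each $g\in\mathcal N$ is a function $f_g$ of at most two predecessors. For a secret input wire, $f_g$ is a constant given by $\omega$. Choose independent uniform masks $r_g$ for $g\in\mathcal N$, and set $r_g=0$ on query wires. For an assignment $a$ to the predecessors of $g$, let
$$T_g(a):=f_g\big(a\oplus r_{\mathrm{pred}(g)}\big)\oplus r_g.$$
For each answer wire $w$, independently choose bits $(r_{w,g})_{g\in\mathcal N,\,g\le w}$ uniformly subject to their parity being $r_w$.

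The graph has two kinds of vertices, each labeled by a partial assignment to the wires.

- A *hint* $(g,a)$, for $g\in\mathcal N$, stores $T_g(a)$. Its label assigns $a$ to the predecessors of $g$.
- A *check* $(w,g,a,o)$, for $g\in\mathcal N$ with $g\le w$, stores $r_{w,g}$ if $T_g(a)=o$, and a fresh uniform bit otherwise. Its label assigns $a$ to the predecessors and $o$ to $g$.

Two vertices are adjacent when their labels disagree on a wire. The graph does not depend on $\omega$, and its size is polynomial in that of the circuit.

The decoder maintains masked wire values, using the queries themselves on query wires. It obtains each new value from the corresponding hint. At an answer wire $w$, it reads the checks for $w$ that agree with its values, recovers $r_w$, and unmasks the answer. All labels that it uses agree, so it reads an independent set.

For an assignment $c$ to all wires, let $J_c$ be the set of vertices whose labels agree with $c$. Every independent set lies in some $J_c$. For an arbitrary behavior $P$, define a distribution $\mathsf L_c(P)$ of the bits on $J_c$ as follows.

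1. Draw the hints $(h_g)_{g\in\mathcal N}$ uniformly. Independently, draw answers $y$ from $P$ on the queries specified by $c$.
2. Call an answer wire $w$ *open* if $h_g=c_g$ for all $g\in\mathcal N$ with $g\le w$.
3. Independently for each $w$, draw its checks uniformly, conditioned on having parity $c_w\oplus y_w$ if $w$ is open.

**Lemma 3 (Independent sets reveal only the behavior).**

1. *Let $\omega$ have any distribution, and let $P$ be the resulting behavior of the circuit. Then the stored bits on $J_c$ have law $\mathsf L_c(P)$.*
2. *For every behavior $P$, the laws $\mathsf L_c(P)$ and $\mathsf L_{c'}(P)$ agree on $J_c\cap J_{c'}$.*

*Proof:* For 1), fix $\omega$. The map from the masks to the hints $h_g=T_g(c_{\mathrm{pred}(g)})$ is a triangular bijection. The hints are therefore uniform and independent of $\omega$.

If $w$ is open, then $c\oplus r$ is the correct evaluation of the circuit up to $w$. Its checks are then all the shares of $r_w=c_w\oplus y_w$. If $w$ is not open, at least one share is replaced by a fresh bit, and its checks are uniform.

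For 2), a proper subset of the checks for one answer wire is uniform and independent of the hints and of the checks for other answer wires. Let $w$ be the last answer wire all of whose checks in $J_c$ also lie in $J_{c'}$. If there is none, both marginals are uniform.

Otherwise, $c$ and $c'$ agree on all wires up to $w$, including the query wires, because of the copy gates. They therefore determine the same open wires up to $w$. By causality of $P$, they also determine the same law of the answers up to $w$. ∎

For an independent set $J$, let $\phi_J(P)$ be the expectation of $(-1)^{b(J)}$ under any $\mathsf L_c(P)$ with $J\subseteq J_c$. This is well defined and affine in $P$. By Lemma 3, the programs obtained from all distributions of $\omega$ form an admissible family, with $C$ trivial and
$$\mathsf K(P)=\frac1D\sum_{J\text{ independent}}\phi_J(P)\,S_J. \tag{9}$$

A small circuit does not realize every behavior, so Proposition 2 no longer bounds $\Lambda_M$ everywhere. For fully separable effects, the bound can be proved directly.

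**Lemma 4 (Separable effects).** *For the map (9), every behavior $P$, and every $M\in\mathcal M_{\rm sep}$, we have $\Lambda_M(P)\in[0,1]$.*

*Proof:* See Appendix B. ∎

### B. Proof of Theorem 2

Decrease $\beta$ to a power of two and let $\eta=\beta(1-e^{-\varepsilon})/5$. In both parts, we encode a circuit as above. Emulation and efficiency then follow from Proposition 1.

*Part 1.* Encode the curator's circuit, with $\omega$ consisting of $x$ and the coins. For $M\in\mathcal M_{\rm sep}$, Lemmas 4 and 1 show that $\Lambda_M$ is the acceptance probability of a tester. Privacy follows from that of the curator and Proposition 2.

*Part 2.* We use the reduction of interactive pure DP to randomized response, due to Vadhan and Wang [25]. We choose a circuit that realizes the two behaviors in that reduction exactly.

For one run, let the secret input be $(x,x',a,a',z)$, where $a,a',z$ are integers of $O(L)$ bits. Define
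$$N(h):=a\,n_x(h)-a'\,n_{x'}(h).$$
To produce the next answer bit after $h$, the circuit outputs $0$ if $z<N(h0)$. Otherwise, it outputs $1$ and subtracts $N(h0)$ from $z$. This circuit has size polynomial in $s$.

We have $N(h)=N(h0)+N(h1)$, and appending a query leaves $N$ unchanged. Suppose that $N\ge0$ and $a>a'$, and take $z$ uniform on $\{0,\dots,(a-a')2^L-1\}$. By induction, exactly $N(h)$ initial values of $z$ lead to $h$. The circuit then has behavior
$$\frac{aP_x-a'P_{x'}}{a-a'}.$$

The release encodes $\ell$ consecutive copies of this circuit, each with its own secret input $(x,x,1,0,z)$ and an independent $z$. This realizes $P_x^{\otimes\ell}$.

Fix neighbors $x,x'$ and $M\in\mathcal M_{\rm PPT}$. If $P_x=P_{x'}$, Proposition 2 applies immediately. Otherwise, let $\gamma\in(1,e^{\varepsilon_0}]$ be the largest ratio, in either direction, between nonzero values $n_x(h)$ and $n_{x'}(h)$. By pure DP, these values vanish together. We have $\gamma=a/a'$ with integers $a,a'\le2^L$. One copy of the circuit can thus realize each of
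$$P^{(0)}:=\frac{\gamma P_x-P_{x'}}{\gamma-1},\qquad P^{(1)}:=\frac{\gamma P_{x'}-P_x}{\gamma-1}.$$
These satisfy
$$P_x=\frac{\gamma P^{(0)}+P^{(1)}}{\gamma+1},\qquad P_{x'}=\frac{P^{(0)}+\gamma P^{(1)}}{\gamma+1}.$$

For $i\in\{0,1\}^\ell$, the product $P^{(i_1)}\otimes\cdots\otimes P^{(i_\ell)}$ is the behavior of a program. By Proposition 2, the value $\psi(i)$ of $\Lambda_M$ on it lies in $[0,1]$. Since $\Lambda_M$ is affine, $\Lambda_M(P_x^{\otimes\ell})$ and $\Lambda_M(P_{x'}^{\otimes\ell})$ are the expectations of $\psi$ under the two output laws of $\ell$-fold $(\ln\gamma)$-randomized response.

The latter mechanism is a post-processing of $\ell$-fold $\varepsilon_0$-randomized response. Hence
$$\Lambda_M(P_x^{\otimes\ell})\le e^\varepsilon\Lambda_M(P_{x'}^{\otimes\ell})+\delta,$$
and Proposition 2 concludes the proof. ∎

**Remark 2 (One-time programs).** In Theorem 1 and in part 1 of Theorem 2, inequality (8) shows that each allowed binary measurement is simulated, to within $2\beta$, by a tester with one run of the curator. The tester need not be efficient. Our preparation uses Bell pairs, so this does not settle the question of [15], where preparation must also use single-qubit operations.

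### C. Counting Queries

**Corollary 1 (Online accuracy from one release).** *Consider $n$ records of $d$ bits, and counting queries whose predicates have circuits of size at most $s$. Let $\varepsilon\in(0,1]$. There are releases that answer any $k$ adaptively chosen queries with expected error per query*

- *$O(k/\varepsilon)$, under $(\varepsilon,0)$-DP against $\mathcal M_{\rm PPT}$;*
- *$O(\sqrt{k\ln(1/\delta)}/\varepsilon)$, under $(\varepsilon,\delta)$-DP against $\mathcal M_{\rm PPT}$, for $\delta\in(0,1/2]$.*

*They run in time polynomial in $n,d,s,k,\log(1/\varepsilon)$, and, in the second case, $\log(1/\delta)$.*

*Proof:* For $\varepsilon_0\le1$, take the distribution on $\{-n,\dots,n\}$ proportional to $e^{-\varepsilon_0|z|/2}$. Round its probabilities to multiples of $2^{-L}$ that sum to one. With $L=O(n+\log(1/\varepsilon_0))$, each changes by a factor within $e^{\pm\varepsilon_0/4}$.

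The curator returns the count plus this noise, modulo $2n+1$. It is $(\varepsilon_0,0)$-DP and has a polynomial-size likelihood circuit. The analyst takes the cyclically nearest element of $\{0,\dots,n\}$. The error is at most twice the magnitude of the noise, and so has expectation $O(1/\varepsilon_0)$.

Apply part 2 of Theorem 2 with $\ell=k$ and $\beta=1/(2n)$, which adds less than one to the expected error. For the first claim, take $\varepsilon_0=\varepsilon/k$. For the second, take $\varepsilon_0=\varepsilon/(4\sqrt{k\ln(1/\delta)})$ and use advanced composition [26]: $k$-fold $\varepsilon_0$-randomized response is $\big(\varepsilon_0\sqrt{2k\ln(1/\delta)}+k\varepsilon_0(e^{\varepsilon_0}-1),\,\delta\big)$-DP. ∎

## VI. Necessity of a Measurement Restriction

One might expect measurement disturbance alone to give these gains, since the measurements for different queries can be incompatible. We show that it does not. The proof follows the classical fingerprinting argument [4], [27], with the tracing statistic replaced by one observable.

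**Theorem 3 (Lower bound under all measurements).** *Let $\varepsilon\in(0,1]$, and let $x\mapsto\rho_x$ be $(\varepsilon,\delta)$-DP against $\bar{\mathcal M}$ on databases with $n$ rows and $d$ binary attributes. Suppose that, for each attribute, some measurement estimates its count with expected absolute error at most $\alpha$ on every database. Then, with $1/0:=\infty$,*
$$\alpha\ge\frac16\left\lfloor\min\left\{n,\ \frac{\sqrt d}{12\varepsilon},\ \frac1{24\delta}\right\}\right\rfloor.$$

*Proof:* Let $n_0$ be the floor above, and assume $n_0\ge1$. Fix all but $n_0$ rows, and write the remaining entries as $x_{ij}\in\{\pm1\}$. Shift and rescale the $j$th estimate to an estimate of the mean of column $j$, and clip it to $[-1,1]$.

Let $O_j$ be the first-moment operator of this measurement. Then $\|O_j\|_\infty\le1$, and $\operatorname{Tr}[O_j\rho_x]$ is within $a:=2\alpha/n_0$ of the column mean.

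Draw $p_1,\dots,p_d$ independently and uniformly from $[-1,1]$, and then draw independent entries $x_{ij}$ with means $p_j$. Define
$$T_i:=\sum_j(x_{ij}-p_j)O_j,\qquad\text{so that}\quad\|T_i\|_\infty\le2d.$$

Let $g_j(p):=\mathbb E[\operatorname{Tr}[O_j\rho_x]\mid p_j=p]$, so that $|g_j(p)-p|\le a$. Differentiating the product distribution and integrating by parts gives
$$\mathbb E\Big[\operatorname{Tr}[O_j\rho_x]\sum_i(x_{ij}-p_j)\Big]=\mathbb E\big[(1-p_j^2)g_j'(p_j)\big]=\mathbb E\big[2p_jg_j(p_j)\big]\ge\frac23-a.$$
Summing over $j$, we obtain
$$\sum_i\mathbb E\operatorname{Tr}[T_i\rho_x]\ge d\,(2/3-a). \tag{10}$$

Next, obtain $x'$ from $x$ by resampling row $i$. Given $p$ and $x'$, the coefficients $x_{ij}-p_j$ are independent and centered, with variances at most one. Thus, whether or not the $O_j$ commute,
$$\mathbb E\operatorname{Tr}[T_i\rho_{x'}]=0,\qquad\mathbb E\operatorname{Tr}[T_i^2\rho_{x'}]\le d.$$
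The positive and negative parts of $T_i/(2d)$ are effects. Applying privacy to them, in opposite directions, gives
$$\operatorname{Tr}[T_i\rho_x]\le\operatorname{Tr}[T_i\rho_{x'}]+(e^\varepsilon-1)\operatorname{Tr}\big[|T_i|\rho_{x'}\big]+4d\delta.$$
By Cauchy–Schwarz and $e^\varepsilon-1\le2\varepsilon$, the left-hand side of (10) is at most $n_0(2\varepsilon\sqrt d+4d\delta)\le d/3$. Hence $a\ge1/3$, which is the claim. ∎

This attack does not apply to Corollary 1. Each $O_j$ there can be estimated locally, but the positive and negative parts of $T_i$ need not be PPT.

## VII. Concluding Remarks and Future Directions

We showed that, for finite classical interactions and $\varepsilon>0$, releases that are QPP under LOCC or PPT measurements have the privacy-utility tradeoff of interactive curators, up to arbitrarily small emulation error. For a counting query, the measurement restriction can reduce the error from linear in the database size to $O(1/\varepsilon)$. The guarantee requires the restriction to hold for as long as the released qubits are kept.

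Several questions remain open. We do not know whether every efficient curator has an efficient release that is private against two-laboratory LOCC. Our polynomial bounds have high degree, and we have not treated noisy storage. It would also be of interest to replace the Bell pairs by product states, and to allow curators with quantum answers.

## Appendix A: Proof of Lemma 1

We use induction on $k$. For $k=0$, the function is a constant, and the tester accepts with that probability.

For $k\ge1$, a behavior is specified by freely choosing a law $P(\cdot|u)$ of the first answer for each first query $u$, and a $(k-1)$-round behavior $P_{u,y}$ for each pair $(u,y)$. After absorbing its constant term by normalization, an affine function can be written as
$$\Lambda(P)=\sum_{u\in\mathcal U}\sum_{y\in\mathcal Y}P(y|u)\,\Lambda_{u,y}(P_{u,y}),$$
with each $\Lambda_{u,y}$ affine.

Let $l_u$ and $h_u$ be the minimum and maximum of $\Lambda_{u,y}(P')$ over $y$ and $P'$. The choices for different $u$ are independent, so
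$$\sum_ul_u=\min\Lambda\ge0,\qquad\sum_uh_u=\max\Lambda\le1.$$

The tester accepts immediately with probability $\sum_ul_u$, asks $u$ with probability $h_u-l_u$, and otherwise rejects. After receiving $y$, it runs the tester for $(\Lambda_{u,y}-l_u)/(h_u-l_u)$, which exists by induction. Its acceptance probability is $\Lambda(P)$. ∎

## Appendix B: Proof of Lemma 4

By linearity and $\Lambda_M+\Lambda_{I-M}=1$, it suffices to prove
$$\operatorname{Tr}[M\mathsf K(P)]\ge-\eta\operatorname{Tr}[M\tau] \tag{11}$$
when $M$ is a nonzero product of single-qubit PSD operators. Group the factors as $M=\bigotimes_vM_v\otimes\bigotimes_eM_e$. Let $\operatorname{tr}$ denote the normalized trace, and rescale so that $\operatorname{tr}M_v=\operatorname{tr}M_e=1$.

Put $z_v:=\operatorname{tr}[M_vZ]$. For an edge $e$ from $v$ to $v'$, put
$$a_{e,v}:=\operatorname{tr}[M_eU_e],\qquad a_{e,v'}:=\operatorname{tr}[M_eW_e],\qquad t_e:=2^{-m}\operatorname{Tr}\big[M_e(\Pi/4)^{\otimes m}\big].$$
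Since $M_e^\Gamma\ge0$, Lemma 2 gives $|\operatorname{tr}[M_eU_eW_e]|\le t_e$. Also, $\operatorname{tr}[M_e(I\pm U_e)(I\pm W_e)]\ge0$ for all four choices of signs. Hence
$$|a_{e,v}|+|a_{e,v'}|\le1+t_e. \tag{12}$$

Let $\lambda_v:=z_v\prod_{e\ni v}a_{e,v}\in[-1,1]$. With sums taken over independent sets, we have
$$\operatorname{Tr}[M\mathsf K(P)]=\sum_J\phi_J(P)\prod_{v\in J}\lambda_v.$$
We compare this with
$$\Sigma:=\sum_J\phi_J(P)\prod_{v\in J}\lambda_v\prod_{e:\,e\cap J=\emptyset}(1+t_e).$$
Since $|\phi_J(P)|\le1$, the two differ by at most
$$2^{|\mathcal V|}\Big(\prod_e(1+t_e)-1\Big)=2^{|\mathcal V|}\sum_{F\ne\emptyset}2^{-m|F|}\operatorname{Tr}[M\tau_F]\le\eta\operatorname{Tr}[M\tau].$$

It remains to show that $\Sigma\ge0$. Independently, give each edge $e$ to its endpoint $v$ with probability $|a_{e,v}|/(1+t_e)$, and to neither endpoint with the remaining probability. This is possible by (12). If a vertex $v$ receives all of its edges, include it in a set $\mathbf J$ with probability $|z_v|$, independently.

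The set $\mathbf J$ is always independent. For every independent $J$,
$$\Pr[J\subseteq\mathbf J]=\prod_{v\in J}|\lambda_v|\prod_{e:\,e\cap J\ne\emptyset}(1+t_e)^{-1}.$$
Choosing $s_v\in\{\pm1\}$ with $\lambda_v=s_v|\lambda_v|$, we obtain
$$\Sigma=\prod_e(1+t_e)\;\mathbb E_{\mathbf J}\sum_{J\subseteq\mathbf J}\phi_J(P)\prod_{v\in J}s_v.$$
For each value of $\mathbf J$, choose $c$ with $\mathbf J\subseteq J_c$. By part 2 of Lemma 3, the inner sum is the expectation of $\prod_{v\in\mathbf J}\big(1+s_v(-1)^{b_v}\big)$ under $\mathsf L_c(P)$. This is nonnegative, which proves (11). ∎
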